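# Identifying Simultaneity in Dynamic Binary Outcome Models with Unrestricted Fixed Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the dynamic fixed effects version of the Schmidt and Strauss (1975) model, the standard conditional likelihood eliminates the dependence parameter $\rho$ together with the fixed effects. Explicit moment conditions for $\rho$ have been available only when the two fixed effects differ by a constant. We remove this restriction. With five waves of data, we construct a closed-form moment condition that has a unique solution for $\rho$ at every parameter value, covariate path and distribution of the fixed effects. With four waves and no covariates, we give a necessary and sufficient condition for point identification under continuously distributed fixed effects. The condition fails almost everywhere, which proves a conjecture of Honoré, Hu, Kyriazidou and Weidner (2023) and determines its exceptions. We also extend the construction to any number of outcomes and show that the required panel length grows with that number.

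## 1 Introduction

Binary outcomes of the same household or firm tend to move together. This can reflect contemporaneous dependence, dependence on past outcomes, or correlated permanent heterogeneity. The simultaneous logit model of Schmidt and Strauss (1975) measures the first of these by a parameter $\rho$. Adding lagged outcomes and one fixed effect per equation gives a model with all three, and raises the question of whether a short panel can separate them.

Two methods are commonly used to remove fixed effects from logit models. The first conditions on a sufficient statistic, as in Rasch (1960) and Honoré and Kyriazidou (2000). Honoré and Kyriazidou (2019) use it to identify $\rho$ in the static Schmidt-Strauss model. In the dynamic model, their argument identifies the lag coefficients but eliminates $\rho$. The second method looks for moment conditions that hold at every value of the fixed effects; see Bonhomme (2012), Kitazawa (2022) and Honoré and Weidner (2025). Dano (2023) derives such conditions for vector autoregressive logit models without a contemporaneous interaction. Dano, Honoré and Weidner (2026) derive them for the dynamic multinomial logit. Their conditions apply to the four joint outcomes of our model, but they cannot reveal $\rho$, which is absorbed by the multinomial fixed effects.

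The closest paper is Honoré, Hu, Kyriazidou and Weidner (2023), henceforth HHKW. Let $T$ be the number of periods after the initial one. HHKW give explicit moment conditions for $\rho$ when $T=3$, there are no covariates, and the fixed effects satisfy $\alpha_2=\alpha_1+\kappa$. For unrestricted fixed effects they count moment conditions numerically. The counts indicate that conditions involving $\rho$ exist for $T=4$ and $T=5$, but they provide neither formulas nor a proof that the solution is unique. For $T=3$, HHKW conjecture that $\rho$ is in general not identified (notes to their Table 9).

This paper has three main results.

1. For $T=4$, with unrestricted fixed effects and arbitrary strictly exogenous covariates, $e^\rho$ is the ratio of the means of two explicit functions of the data and the slope coefficients. The denominator is always positive, so no rank or genericity condition is needed for $\rho$.
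2. For $T=3$, with no covariates and continuously distributed fixed effects, $\rho$ is point identified if and only if one explicit function of the parameters is zero.
3. With $M$ binary outcomes, $T=2^M$ suffices for all the dependence parameters, and $T\le M+1$ generically does not. The length $2^M$ cannot be reduced if all interactions other than the one of interest are unit-specific.

Section 2 presents the model. Section 3 constructs the moment condition, Section 4 treats $T=3$, and Section 5 considers more than two outcomes. Section 6 concludes. The Appendix writes out the moment condition term by term.

## 2 The Dynamic Schmidt-Strauss Model with Fixed Effects

We omit the unit subscript. The outcome $y_t=(y_{1,t},y_{2,t})'$ takes values in $\mathcal S=\{0,1\}^2$, whose elements we write as $00,10,01,11$. We observe $y_0$, $y=(y_1,\dots,y_T)$ and strictly exogenous covariates $x$. Let $\Gamma=(\gamma_{ab})$ be the $2\times2$ matrix of lag coefficients, and let $\xi_t=(x_{1,t}'\beta_1,\,x_{2,t}'\beta_2)'$. The model in Section 6 of HHKW is

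$$
P(y_t=k\mid y_{t-1}=j,\,y_{t-2},\dots,y_0,\,x,\,\alpha)=\frac{W^t_{jk}\,u_k}{D^t_j(u)},\tag{1}
$$

where

$$
W^t_{jk}=\exp\{k'(\Gamma j+\xi_t)\},\qquad D^t_j(u)=\sum_{k\in\mathcal S}W^t_{jk}u_k,\qquad u_k=u_k(\alpha,\rho)=\exp(k'\alpha+k_1k_2\rho).
$$

The distribution $F$ of $\alpha\in\mathbb R^2$ given $(y_0,x)$ is unrestricted. A parameter is point identified if it has the same value in every $(\beta,\Gamma,\rho,F)$ that generates the observed distribution.

Equation (1) defines a model for every positive vector $u$. We write $E_u$ for the expectation given $(y_0,x)$ in that model. The role of $\rho$ is to confine $u$ to the zero set of

$$
Q_\rho(u)=u_{00}u_{11}-e^\rho u_{10}u_{01}.
$$

### 2.1 The Probability of a Sequence

Define

$$
z^t_j=\frac{u_j}{D^{t+1}_j(u)},\qquad \omega(y)=\prod_{t=1}^TW^t_{y_{t-1}y_t}.
$$

The weight $\omega$ involves neither $\alpha$ nor $\rho$. The probability of $y$ is

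$$
\frac{\omega(y)}{D^1_{y_0}(u)}\;z^1_{y_1}\cdots z^{T-1}_{y_{T-1}}\,u_{y_T}.\tag{2}
$$

Let $\mathcal V_T$ be the linear span of the functions $z^1_{y_1}\cdots z^{T-1}_{y_{T-1}}u_{y_T}$ of $u$. By (2), $f\in\mathcal V_T$ if and only if there is a function $h(y)$, which may depend on $(y_0,x,\beta,\Gamma)$, such that $E_u[h]=f(u)/D^1_{y_0}(u)$ for all positive $u$.

Any of the $z$ factors can be left out without leaving $\mathcal V_T$. Fix states $s_1,\dots,s_{T-1}$ and $m$, and a set $B\subseteq\{1,\dots,T-1\}$. Let $t_1<\dots<t_{r+1}=T$ be the elements of $\{1,\dots,T\}\setminus B$, and put

$$
H_{B,m}(y)=\frac{1\{y_t=s_t\text{ for }t\in B\}\;1\{y_{t_1}=m\}}{\omega(y)}\prod_{i=1}^rW^{t_i+1}_{y_{t_i}y_{t_{i+1}}}.\tag{3}
$$

**Lemma 1.** *For every positive $u$, $\;D^1_{y_0}(u)\,E_u[H_{B,m}]=u_m\prod_{t\in B}z^t_{s_t}$.*

*Proof.* By (2), the left side is $\prod_{t\in B}z^t_{s_t}$ times

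$$
\sum_{y_{t_2},\dots,y_{t_{r+1}}}\ \prod_{i=1}^r\Big(z^{t_i}_{y_{t_i}}W^{t_i+1}_{y_{t_i}y_{t_{i+1}}}\Big)\,u_{y_{t_{r+1}}},\qquad y_{t_1}=m.
$$

Sum over the last index first, and use $z^t_j\sum_kW^{t+1}_{jk}u_k=u_j$ at each step. The result is $u_m$. ∎

The reweighting in Lemma 1 is a version of the transition functions of Dano (2023) and of the reordering of periods in Dano, Honoré and Weidner (2026). Our contribution is the way these functions are combined to recover $\rho$.

### 2.2 The Slope Coefficients

We recall the conditioning argument of Honoré and Kyriazidou (2000, 2019). Let $T\ge3$ and let $e_b$ be the $b$-th unit vector. If the covariates are equal in periods 2 and 3, then $z^1_j=z^2_j$ for all $j$. For every state $l$, (2) then gives

$$
\log\frac{P(y_1=0,\,y_2=e_b,\,y_3=l\mid y_0,x)}{P(y_1=e_b,\,y_2=0,\,y_3=l\mid y_0,x)}=(x_{b,2}-x_{b,1})'\beta_b-e_b'\Gamma y_0+l'\Gamma e_b.\tag{4}
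$$

The difference between $l=e_a$ and $l=0$ is $\gamma_{ab}$. Hence $\Gamma$ is always identified when there are no covariates. With covariates, (4) identifies $(\beta,\Gamma)$ if the matching event has positive probability and, on that event, neither $x_{1,2}-x_{1,1}$ nor $x_{2,2}-x_{2,1}$ is confined to a proper linear subspace. Moment conditions for $(\beta,\Gamma)$ that avoid matching are given by Dano, Honoré and Weidner (2026).

## 3 Moment Conditions for $\rho$

### 3.1 Unrestricted Fixed Effects

Note that $u_{10}/u_{00}=e^{\alpha_1}$ and $u_{11}/u_{01}=e^{\alpha_1+\rho}$. We will write $u_{10}/u_{00}$ as a ratio $\tilde\delta/\delta$ of two polynomials in the $z$'s. Then $\delta u_{11}=e^\rho\,\tilde\delta u_{01}$, and Lemma 1 turns both sides into expectations.

For an $n\times n$ matrix $G$, let $\tilde G$ be $G$ with its first column replaced by ones. For $B\subseteq\{1,\dots,n\}$, let $G_B$ and $\tilde G_B$ be the principal submatrices indexed by $B$. Define

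$$
c_B=(-1)^{|B|}\det G_B,\qquad \tilde c_B=1\{1\in B\}\,(-1)^{|B|-1}\det\tilde G_B,\tag{5}
$$

where the empty determinant is one.

**Lemma 2.** *Let $G$, $w\in\mathbb R^n$ and $w_0\in\mathbb R$ have positive entries. Put $z_t=w_t/(w_0+(Gw)_t)$ and*

$$
\delta=\sum_Bc_B\prod_{t\in B}z_t,\qquad\tilde\delta=\sum_B\tilde c_B\prod_{t\in B}z_t .
$$

*Then $\delta>0$ and $\tilde\delta=\delta\,w_1/w_0$.*

*Proof.* Let $Z=\operatorname{diag}(z)$. The definition of $z$ says that $(I-ZG)w=w_0z$. In particular, $ZGw<w$ in every coordinate. The positive matrix $ZG$ is therefore a strict contraction in the norm $\max_t|v_t|/w_t$. Hence $\det(I-\lambda ZG)\neq0$ for $0\le\lambda\le1$, and $\det(I-ZG)>0$ by continuity.

Expanding by multilinearity in the rows shows that $\det(I-ZG)=\delta$. The same expansion gives $\tilde\delta$ when the first column of $I-ZG$ is replaced by $z$. Cramer's rule completes the proof. ∎

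Now let $T=4$ and $(s_1,s_2,s_3)=(10,01,11)$, and define the $3\times3$ matrix

$$
G_{t\tau}=W^{t+1}_{s_ts_\tau}.\tag{6}
$$

Each row of $G$ comes from a different period, which is why no matching of covariates is needed. Using (3) and (5), let

$$
\phi=\sum_Bc_B\,H_{B,11},\qquad\psi=\sum_B\tilde c_B\,H_{B,01}.\tag{7}
$$

These are known functions of the data and of $(\beta,\Gamma)$.

**Theorem 1.** *Let $T=4$. For all $(\beta,\Gamma,\rho)$ and all $(y_0,x,\alpha)$,*

$$
E[\phi-e^\rho\psi\mid y_0,x,\alpha]=0\qquad\text{and}\qquad E[\psi\mid y_0,x,\alpha]>0 .
$$

*Consequently, for every $F$,*

$$
\rho=\log\frac{E[\phi\mid y_0,x]}{E[\psi\mid y_0,x]},\tag{8}
$$

*and $\rho$ is point identified whenever $(\beta,\Gamma)$ is. Without covariates, $(\Gamma,\rho)$ is point identified at every parameter value and for every $F$.*

*Proof.* Apply Lemma 2 with $w_0=u_{00}$ and $w_t=u_{s_t}$. Since $W^t_{j,00}=1$, we have $z_t=z^t_{s_t}$. Lemma 1 gives

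$$
E_u[\phi]=\frac{\delta\,u_{11}}{D^1_{y_0}(u)},\qquad E_u[\psi]=\frac{\tilde\delta\,u_{01}}{D^1_{y_0}(u)}=\frac{\delta}{D^1_{y_0}(u)}\,\frac{u_{10}u_{01}}{u_{00}}>0.\tag{9}
$$

The first claim follows from $Q_\rho(u)=0$, and (8) follows by integrating over $\alpha$. The last claim follows from (4). ∎

For a random sample, the theorem suggests the estimator $\hat\rho=\log(\sum_i\hat\phi_i/\sum_i\hat\psi_i)$, where $\phi$ and $\psi$ are evaluated at first-step estimates. Without covariates, $\Gamma$ can be estimated from the sample analog of (4). Then $\hat\rho$ is a smooth function of cell frequencies near their limits, so it is root-$n$ consistent and asymptotically normal at every parameter value. With bounded covariates, the delta method gives the same conclusion for any asymptotically linear estimator of $(\beta,\Gamma)$. We make no claim of efficiency.

Equation (9) also shows what is estimated when $\rho$ varies across units. The ratio in (8) is then a weighted average of $e^{\rho}$ with strictly positive weights.

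### 3.2 Restricted Fixed Effects

If $\alpha_2=\alpha_1+\kappa$, then $u_{01}=e^\kappa u_{10}$, and the linear system has one unknown fewer. Take $T=3$, $(s_1,s_2)=(10,11)$, and

$$
G_{t1}=W^{t+1}_{s_t,10}+e^\kappa W^{t+1}_{s_t,01},\qquad G_{t2}=W^{t+1}_{s_t,11},\qquad t=1,2.
$$

Again $z_t=z^t_{s_t}$, so (8) and (9) hold for the functions in (7). The restricted model of HHKW therefore has a single explicit moment condition that allows for covariates and has a unique solution for $\rho$ at the true $(\beta,\Gamma,\kappa)$.

## 4 Identification with Four Waves

### 4.1 From Moment Conditions to Identification

The absence of moment conditions does not by itself rule out identification, because the model also implies inequalities (Dobronyi, Gu, Kim and Russell, 2026). The next lemma closes this gap. It is a perturbation argument of the kind used by Chamberlain (2010) and Bonhomme, Dano and Graham (2023).

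Call $F$ *diffuse* if, for each $(y_0,x)$, it is not concentrated on a set of Lebesgue measure zero. Say that $\rho$ is *locally unidentified* if every $\tilde\rho$ near $\rho$, combined with the same $(\beta,\Gamma)$ and some $\tilde F$, generates the same distribution of the data. Consider the condition

$$
f\in\mathcal V_T\ \text{ and }\ f(u(\alpha,\rho))=0\text{ for all }\alpha\quad\Longrightarrow\quad f\equiv0.\tag{N}
$$

It says that every moment condition that is valid at $\rho$ is valid for all $u$, and hence for all values of $\rho$.

**Lemma 3.** *Suppose that $x$ has finite support, that (N) holds at each support point, and that $F$ is diffuse. Then $\rho$ is locally unidentified.*

*Proof.* Fix $(y_0,x)$. Among the probabilities (2), viewed as functions of $u$, choose a basis of their span and stack it in a vector $p(u)$. Write $p_\rho(\alpha)=p(u(\alpha,\rho))$ and

$$
\Sigma(\tilde\rho)=\int p_{\tilde\rho}\,p_\rho'\,dF .
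$$

By (N), a nontrivial linear combination of the entries of $p_\rho$ is a nonzero analytic function of $\alpha$, so it vanishes only on a null set. Hence $\Sigma(\rho)$ is positive definite. For $\tilde\rho$ near $\rho$, define

$$
\lambda=\Sigma(\tilde\rho)^{-1}\int(p_\rho-p_{\tilde\rho})\,dF,\qquad d\tilde F=(1+p_\rho'\lambda)\,dF .
$$

The vector $p$ is bounded, so $\lambda\to0$ as $\tilde\rho\to\rho$, and $\tilde F$ is nonnegative for $\tilde\rho$ close to $\rho$. By construction, $\int p_{\tilde\rho}\,d\tilde F=\int p_\rho\,dF$. Every probability in (2), and also the constant one, is a fixed linear combination of the entries of $p$. Thus $\tilde F$ is a probability distribution that reproduces the data. Finally, intersect the neighborhoods obtained for the finitely many values of $(y_0,x)$. ∎

### 4.2 A Necessary and Sufficient Condition

Let $T=3$, and suppose that there are no covariates, so that the time superscripts can be dropped. By Lemma 1, $\mathcal V_3$ consists of all $\sum_kp_k(z)u_k$, where the $p_k$ are polynomials of degree at most two in $(z_j)_{j\in\mathcal S}$.

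Let $W_j\in\mathbb R^4$ be the vector of coefficients of $D_j$. For a state $m$, let $s_1,s_2,s_3$ be the other states, and define the vector of cofactors $v^m$ by

$$
h'v^m=\det(h,W_{s_1},W_{s_2},W_{s_3})\qquad\text{for all }h\in\mathbb R^4.
$$

If $D_{s_1},D_{s_2},D_{s_3}$ are linearly independent, $v^m$ spans their common null space. Otherwise $v^m=0$. Put

$$
\Delta(\Gamma,\rho)=\gamma_{11}\,\gamma_{22}\prod_{m\in\mathcal S}Q_\rho(v^m).
$$

**Theorem 2.** *Let $T=3$, with no covariates.*

*(i) If $\Delta(\Gamma,\rho)=0$, then $(\Gamma,\rho)$ is point identified for every $F$. It need not be known in advance that $\Delta=0$.*

*(ii) If $\Delta(\Gamma,\rho)\ne0$, then (N) holds, and $\rho$ is locally unidentified for every diffuse $F$.*

*(iii) If $\gamma_{a1}$, $\gamma_{a2}$ and $\gamma_{a1}\pm\gamma_{a2}$ are nonzero for $a=1,2$, then $\Delta(\Gamma,\rho)=0$ for at most four values of $\rho$.*

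*Proof of (i).* By (4), $\Gamma$ is identified. It suffices to find $f\in\mathcal V_3$ of the form $f=gQ_\rho$, with $g>0$ on the positive orthant. Indeed, $Q_\rho(u(\alpha,\tilde\rho))=(e^{\tilde\rho}-e^\rho)e^{\alpha_1+\alpha_2}$. Under any $(\Gamma,\tilde\rho,\tilde F)$, the mean of the statistic that corresponds to $f$ therefore has the sign of $\tilde\rho-\rho$.

Suppose first that $\gamma_{11}=0$, and let $b=e^{\gamma_{21}}$. Then $bD_{00}-D_{10}=(b-1)(u_{00}+u_{10})$. Multiplying by $z_{00}z_{10}$ and rearranging gives $\delta u_{10}=\tilde\delta u_{00}$, where now

$$
\delta=z_{00}\{1+(b-1)z_{10}\},\qquad\tilde\delta=z_{10}\{b-(b-1)z_{00}\}.
$$

Here $0<z_{10}<1$, so $\delta>0$. Take $f=\delta u_{11}-e^\rho\tilde\delta u_{01}=\delta Q_\rho/u_{00}$. The case $\gamma_{22}=0$ is symmetric.

Suppose next that $Q_\rho(v^m)=0$. Let $\iota_j$ denote the unit vectors of $\mathbb R^4$, put $r_t=\iota_{s_t}-z_{s_t}W_{s_t}$, and define $d\in\mathbb R^4$ by $h'd=\det(h,r_1,r_2,r_3)$.

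We have $d_m=\pm\det(I-ZG)$, with $Z=\operatorname{diag}(z_{s_t})$ and $G=(W_{s_ts_\tau})$. This is nonzero by the first part of the proof of Lemma 2, because $ZGw<w$ for $w=(u_{s_t})$. The $r_t$ are thus linearly independent, and each is orthogonal to $u$. It follows that $d=g(u)u$, where $g=d_m/u_m$ has a constant sign on the positive orthant. Hence

$$
f=d_{00}u_{11}-e^\rho d_{10}u_{01}=gQ_\rho .
$$

The only term of $f$ that has degree three in $z$ is $-z_{s_1}z_{s_2}z_{s_3}L(u)$, where $L(u)=v^m_{00}u_{11}-e^\rho v^m_{10}u_{01}$. If $v^m=0$, this term is absent. Otherwise $L(v^m)=Q_\rho(v^m)=0$ shows that $L$ is a linear combination of the $D_{s_t}$, and the identities $z_jD_j=u_j$ reduce the degree to two. Thus $f\in\mathcal V_3$, and $f$ or $-f$ has the required form.

*Proof of (ii).* Write $Q=Q_\rho$, and let $j,k,l,m$ denote the four states in any order. Since $\Delta\ne0$, any three of the $D_j$ are linearly independent. Take

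$$
f=\sum_{\{j,k\}}z_jz_kL_{jk}+\sum_jz_j^2L_{jj}\in\mathcal V_3,
$$

where the first sum is over unordered pairs of distinct states and the $L$'s are linear forms in $u$. Suppose that $f(u(\alpha,\rho))=0$ for all $\alpha$.

After clearing denominators, $f$ becomes a homogeneous polynomial that vanishes at $(1,A_1,A_2,e^\rho A_1A_2)$ for all positive $A$, and hence for all complex $A$. It therefore vanishes on the irreducible quadric $Q=0$, and is divisible by $Q$. We show in four steps that $f\equiv0$.

*Step 1: cancellation.* On the hyperplane $D_j=0$, neither $D_k$ nor $u_j$ divides $Q$. For $D_k$, this holds because $D_j(v^m)=D_k(v^m)=0\neq Q(v^m)$. For $u_j$, note that on $\{u_j=D_j=0\}$ the form $Q$ is a nonzero multiple of the product of two other coordinates. Neither vanishes identically there, since all coefficients of $D_j$ are positive. By unique factorization, factors $D_k$ and $u_j$ can be cancelled from any polynomial on the hyperplane without affecting its divisibility by $Q$.

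*Step 2: the squared terms.* On $D_j=0$, the polynomial $f\prod_iD_i^2$ equals $u_j^2L_{jj}D_k^2D_l^2D_m^2$. By Step 1, the quadratic $Q$ divides the linear form $L_{jj}$ on this hyperplane, so $L_{jj}$ vanishes there. Thus $L_{jj}=\lambda_jD_j$ and $z_j^2L_{jj}=\lambda_jz_ju_j$.

*Step 3: the cross terms.* Now $f\prod_iD_i$ is a polynomial divisible by $Q$. Restrict it to $D_j=0$ and cancel $u_j$. We find that $Q$ divides

$$
\lambda_ju_jD_kD_lD_m+u_kL_{jk}D_lD_m+u_lL_{jl}D_kD_m+u_mL_{jm}D_kD_l
$$

on that hyperplane. On the two-dimensional space $\Pi=\{D_j=D_k=0\}$, only the second term remains. The zeros of $D_l$ and $D_m$ in $\Pi$ are spanned by $v^m$ and $v^l$, where $Q\neq0$, so these two factors can be cancelled. Repeating the argument with $j$ and $k$ exchanged, we obtain constants $\mu$ and $\nu$ such that

$$
u_kL_{jk}=\mu Q,\qquad u_jL_{jk}=\nu Q\qquad\text{on }\Pi.\tag{10}
$$

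Suppose that $L_{jk}$ is not identically zero on $\Pi$. The forms $u_j$ and $u_k$ do not both vanish on $\Pi$, because $\{u_j=u_k=D_j=0\}$ has dimension one. Hence $(\mu,\nu)\ne(0,0)$, and $\nu u_k=\mu u_j$ on $\Pi$. There is therefore a nonzero $p\in\Pi$ with $p_j=p_k=0$, and (10) gives $Q(p)=0$. Also,

$$
W_{jl}p_l+W_{jm}p_m=0,\qquad W_{kl}p_l+W_{km}p_m=0 .
$$

These equations imply $p_lp_m\neq0$ and $W_{jl}W_{km}=W_{jm}W_{kl}$. The last equality says that $(l-m)'\Gamma(j-k)=0$.

If $j$ and $k$ differ in both coordinates, $Q(p)$ is a nonzero multiple of $p_lp_m$, which is a contradiction. If they differ only in coordinate $a$, then so do $l$ and $m$. This gives $\gamma_{aa}=0$, which is again a contradiction. Hence $L_{jk}$ vanishes on $\Pi$, and is a linear combination of $D_j$ and $D_k$.

*Step 4: the remaining terms.* By Steps 2 and 3, $f=\sum_jz_jL_j$ for some linear forms $L_j$. On $D_j=0$ we have $f\prod_iD_i=u_jL_jD_kD_lD_m$. As in Step 2, $L_j$ is a multiple of $D_j$. So $f$ is a linear form divisible by $Q$, and $f\equiv0$. This proves (N), and Lemma 3 applies.

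*Proof of (iii).* Each $Q_\rho(v^m)$ is affine in $e^\rho$, so it suffices to show that $Q_0(v^m)\neq0$. Note that $Q_0(v^m)=0$ if and only if $Q_0$ and the three forms $D_j$, $j\neq m$, have a common zero $u\ne0$ in $\mathbb C^4$. This equivalence includes the case $v^m=0$, where the common null space has dimension at least two.

A nonzero root of $Q_0$ factors as $u_k=p_{k_1}q_{k_2}$ with $p,q\neq0$, and then

$$
D_j(u)=\big(p_0+e^{(\Gamma j)_1}p_1\big)\big(q_0+e^{(\Gamma j)_2}q_1\big).\tag{11}
$$

By assumption, the four numbers $(\Gamma j)_a$ are distinct for each $a$. Each factor in (11) thus vanishes for at most one $j$, so three of the $D_j$ cannot vanish together. ∎

Theorems 1 and 2 show that, without covariates and for diffuse $F$, five is the minimal number of waves at almost every parameter value. The full-sample estimate in Table 7 of HHKW is $(\gamma_{11},\gamma_{12},\gamma_{21},\gamma_{22})=(1.620,-0.296,-0.280,1.357)$, which satisfies the condition in (iii).

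Four waves can still be informative. If $\Gamma$ is diagonal, two of any three states share the first factor in (11), so $Q_0(v^m)=0$. The proof of (i) then gives a statistic whose mean has the sign of the true $\rho$. In the absence of cross-lag effects, the sign of $\rho$ is therefore identified with $T=3$.

### 4.3 Covariates in One Equation

Section 5 shows that finitely supported covariates generically do not restore identification at $T=3$ when they vary in both equations. The answer changes when they vary in only one. Suppose that $\xi_{1,2}=\xi_{1,3}$ and $\xi_{2,2}\ne\xi_{2,3}$. Put $a=e^{\xi_{1,2}}$ and $b=e^{\xi_{2,3}-\xi_{2,2}}\neq1$. Then $bD^2_{00}-D^3_{00}=(b-1)(u_{00}+au_{10})$. Multiplying by $z^1_{00}z^2_{00}$ gives $\delta u_{10}=\tilde\delta u_{00}$, where

$$
\delta=z^1_{00}z^2_{00}>0,\qquad\tilde\delta=\frac1a\left(\frac{bz^2_{00}-z^1_{00}}{b-1}-z^1_{00}z^2_{00}\right).
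$$

By Lemma 1, $\delta u_{11}$ and $\tilde\delta u_{01}$ belong to $\mathcal V_3$. A formula of the form (8) therefore holds with $T=3$ and unrestricted fixed effects.

## 5 Dynamic Schmidt-Strauss Models with Several Outcomes

Now let $\mathcal S=\{0,1\}^M$ with $M\geq2$, and put $K=2^M$. We keep (1), with an $M\times M$ matrix $\Gamma$, and consider two specifications of $u$.

In the *pairwise model*,

$$
u_k=\exp\Big(k'\alpha+\sum_{a<b}k_ak_b\rho_{ab}\Big),\qquad\alpha\in\mathbb R^M,
$$

and $\rho=(\rho_{ab})$ is common to all units. This is a dynamic version of the autologistic model of Besag (1974).

In the *saturated model*, $u_0=1$ and $u_{e_1+e_2}=e^{\rho_{12}}u_{e_1}u_{e_2}$. Here $\rho=\rho_{12}$ is common, and the logarithms of the other $K-2$ entries of $u$ are the fixed effects. The two models coincide when $M=2$. Equation (4) and Lemmas 1 and 3 hold for both, with the same proofs.

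Write $\eta_{t,j}=\Gamma j+\xi_{t+1}$ for $1\le t\le T-1$. Say that the indices are *distinct* if, for any $(t,j)$ and $(\tau,k)$, either $(j,\eta_{t,j})=(k,\eta_{\tau,k})$ or the two vectors $\eta$ differ in every coordinate. Without covariates, this holds for almost all $\Gamma$. It holds for almost all $(\beta,\Gamma)$ at any $x$ for which each equation's covariate vector takes different values in periods $2,\dots,T$.

**Theorem 3.**

*(i) Let $T=2^M$. In both models, the conclusions of Theorem 1 hold for each common parameter $\rho_{ab}$, with explicit functions $\phi$ and $\psi$.*

*(ii) In the pairwise model, let $T\le M+1$. Suppose that $x$ has finite support and that the indices are distinct at each support point. Then $\rho$ is locally unidentified for every diffuse $F$, unless $\rho$ lies in a closed null set that does not contain zero.*

*(iii) In the saturated model without covariates, let $T\le2^M-1$. For almost every $\Gamma$, and for all but finitely many $\rho$, the parameter $\rho$ is locally unidentified for every diffuse $F$.*

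### 5.1 Moment Conditions

*Proof of (i).* List the nonzero states as $s_1=e_a,s_2,\dots,s_{K-1}$, and define the $(K-1)\times(K-1)$ matrix $G$ by (6). Put

$$
\phi=\sum_Bc_BH_{B,\,e_a+e_b},\qquad\psi=\sum_B\tilde c_BH_{B,\,e_b}.
$$

As in (9), Lemmas 1 and 2 give $E_u[\psi]>0$ and

$$
\frac{E_u[\phi]}{E_u[\psi]}=\frac{u_0\,u_{e_a+e_b}}{u_{e_a}u_{e_b}}=e^{\rho_{ab}}.\qquad∎
$$

### 5.2 The Number of Periods Required

Parts (ii) and (iii) require us to verify (N). We do so by examining poles, extending to several variables the partial fraction reasoning used by Dano (2023).

List the distinct functions among the $z^t_j$ as $\zeta_s=u_{j(s)}/D_s$. Let $X\subset\mathbb C^K$ be a complex manifold. Call $p\in X$ *regular* if all its coordinates are nonzero and the forms $D_s$ that vanish at $p$ have linearly independent differentials on $X$ at $p$.

**Lemma 4.** *Suppose that, for every set $S$ of at most $T-1$ indices, each linear form that vanishes at all regular points of $X\cap\{D_s=0,\ s\in S\}$ lies in the span of $\{D_s:s\in S\}$. If $f\in\mathcal V_T$ vanishes on $X$ away from the zeros of the $D_s$, then $f\equiv0$.*

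*Proof.* In multi-index notation, write $f=\sum_{|\nu|\le n}\zeta^\nu L_\nu$, with linear forms $L_\nu$ and $n\le T-1$. Fix $\nu$ with $|\nu|=n$, and let $S$ be its support. Let $p$ be a regular point at which $D_s=0$ for all $s\in S$.

Choose local coordinates on $X$, centered at $p$, that include all the $D_s$ vanishing at $p$. Consider the coefficient of $\prod_sD_s^{-\nu_s}$ in the Laurent expansion of $f$. Any other multi-index $\mu$ in the sum has $\mu_s<\nu_s$ for some $s$, so it does not contribute. The coefficient is therefore $L_\nu(p)\prod_sp_{j(s)}^{\nu_s}$, and it follows that $L_\nu(p)=0$.

By assumption, $L_\nu$ is then a linear combination of the $D_s$, $s\in S$. If $n=0$, this says that $f\equiv0$. If $n>0$, the identities $\zeta_sD_s=u_{j(s)}$, applied to every term with $|\nu|=n$, give a representation of $f$ with $n-1$ in place of $n$. The result follows by induction. ∎

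**Lemma 5.** *Let $0\le n\le M$, and let $\pi_s(A)=\prod_{a=1}^M(A_a-\theta_{a,s})$ for $s=1,\dots,n$. Suppose that $\theta_{a,1},\dots,\theta_{a,n}$ are distinct for each $a$. If a polynomial $L$ is affine in each $A_a$ and vanishes at all common zeros of the $\pi_s$, then $L$ is a linear combination of the $\pi_s$.*

*Proof.* The case $n=0$ is trivial. For $n=1$, $L$ is divisible by every factor of $\pi_1$, so it is a constant multiple of $\pi_1$. For $n\ge2$, we use induction on $M$.

Let $\bar\pi_s$ be $\pi_s$ without its last factor. The $\bar\pi_s$ are linearly independent: since $n-1\le M-1$, we can use one coordinate for each $r\ne s$ to make $\bar\pi_r$ vanish, while keeping $\bar\pi_s\neq0$.

By the induction hypothesis, the restriction of $L$ to $A_M=\theta_{M,s}$ lies in the span of $\{\bar\pi_r:r\ne s\}$. Since $L$ is affine in $A_M$, two such restrictions show that $L=\sum_r\lambda_r(A_M)\bar\pi_r$ with affine functions $\lambda_r$. Linear independence gives $\lambda_s(\theta_{M,s})=0$ for every $s$. Each $\lambda_s\bar\pi_s$ is thus a multiple of $\pi_s$. ∎

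*Proof of Theorem 3(ii).* Fix $x$, and first let $\rho=0$. Take

$$
X=\Big\{\big(\textstyle\prod_aA_a^{k_a}\big)_{k\in\mathcal S}:A\in\mathbb C^M\Big\}.
$$

On $X$, linear forms are polynomials that are affine in each $A_a$. The form $D_s$ is proportional to $\prod_a(A_a-\theta_{a,s})$, where $\theta_{a,s}=-\exp(-\eta_{s,a})$ and $\eta_s$ is the index vector of $D_s$. For each $a$, these numbers are distinct across $s$.

At a common zero of $\{D_s:s\in S\}$, each $s\in S$ has a coordinate $a(s)$ with $A_{a(s)}=\theta_{a(s),s}$, and the map $s\mapsto a(s)$ is injective. Perturb the remaining coordinates so that they avoid zero and all the $\theta$'s. Then exactly the $D_s$ with $s\in S$ vanish, and $dD_s$ is a nonzero multiple of $dA_{a(s)}$. Regular points are therefore dense among the common zeros. Since $|S|\le T-1\le M$, Lemma 5 verifies the hypothesis of Lemma 4. A rational function of $A$ that vanishes for all positive $A$ is zero, so (N) holds at $\rho=0$.

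Now let $f_1,\dots,f_q$ be a basis of $\mathcal V_T$, a space that does not depend on $\rho$. By (N) at zero, there are points $\alpha^1,\dots,\alpha^q$ such that $\det[f_i(u(\alpha^r,\rho))]$ is nonzero at $\rho=0$. This determinant is analytic in $\rho$, and (N) holds wherever it is nonzero. Take the union of its zero sets over the support of $x$, and apply Lemma 3. ∎

*Proof of Theorem 3(iii).* It suffices to treat $T=K-1$, since shorter panels are marginals of longer ones.

For almost every $\Gamma$, all minors of $W=(e^{k'\Gamma j})$ are nonzero. The minors are analytic in $\Gamma$, so one example suffices. Take $\Gamma=\ell\ell'$ with $\ell=(1,2,\dots,2^{M-1})'$. Then $W=(e^{ir})_{0\le i,r<K}$. Its minors are nonzero because a nontrivial combination of $n$ distinct real exponential functions has at most $n-1$ real zeros.

Fix such a $\Gamma$. Let $Q=u_0u_{e_1+e_2}-e^\rho u_{e_1}u_{e_2}$, and let $X$ be the set of zeros of $Q$ whose coordinates are all nonzero. For $|S|=K-2$, the space $\Pi_S=\{D_s=0,\ s\in S\}$ has dimension two. On it, the $K$ coordinates and the two remaining forms $D_j$ are pairwise linearly independent, because the relevant determinants are, up to sign, minors of $W$.

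Hence $u_0u_{e_1+e_2}/(u_{e_1}u_{e_2})$ is a rational function of degree two on the projective line of $\Pi_S$. For all but finitely many $\rho$, it equals $e^\rho$ at two distinct points, at which none of those $K+2$ forms vanishes. These points are simple zeros of $Q$ on that line. At each of them, $dQ$ and the $dD_s$, $s\in S$, are therefore linearly independent. So the two points are regular, and they span $\Pi_S$.

The $D_j$ form a coordinate system on $\mathbb C^K$. For a smaller set $S$, the space $\{D_s=0,\ s\in S\}$ is thus spanned by the planes $\Pi_{S^*}$ with $S^*\supset S$ and $|S^*|=K-2$. This verifies the hypothesis of Lemma 4 for all but finitely many $\rho$.

Finally, suppose that $f\in\mathcal V_T$ vanishes for all values of the fixed effects. By homogeneity, it vanishes at all positive points of $X$. Solving $Q=0$ for $u_{e_1+e_2}$ makes $f$ a rational function of the other coordinates that is zero on the positive orthant, so $f$ vanishes on $X$. Lemma 4 gives (N), and Lemma 3 completes the proof. ∎

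## 6 Conclusion

The dependence parameter in the dynamic Schmidt-Strauss model can be recovered without restricting the fixed effects. Given the slope coefficients, five waves determine it through a ratio of two means, at every parameter value and every covariate path. Without covariates and with diffuse heterogeneity, four waves suffice exactly when $\Delta(\Gamma,\rho)=0$.

Two questions remain open. With covariates and four waves, we have a generic negative result for finite support and a sufficient condition for identification, but not a complete classification. With $M\ge3$ outcomes and no covariates, the generic minimal $T$ is $2^M$ in the saturated model, but in the pairwise model we have only shown that it lies between $M+2$ and $2^M$.

## References

Besag, J. (1974): "Spatial Interaction and the Statistical Analysis of Lattice Systems," *Journal of the Royal Statistical Society, Series B*, 36, 192–236.

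Bonhomme, S. (2012): "Functional Differencing," *Econometrica*, 80, 1337–1385.

Bonhomme, S., K. Dano, and B. S. Graham (2023): "Identification in a Binary Choice Panel Data Model with a Predetermined Covariate," arXiv:2301.05733.

Chamberlain, G. (2010): "Binary Response Models for Panel Data: Identification and Information," *Econometrica*, 78, 159–168.

Dano, K. (2023): "Transition Probabilities and Moment Restrictions in Dynamic Fixed Effects Logit Models," arXiv:2303.00083.

Dano, K., B. E. Honoré, and M. Weidner (2026): "Dynamic Panel Multinomial Logit Models," arXiv:2610.17104.

Dobronyi, C., J. Gu, K. I. Kim, and T. M. Russell (2026): "Identification of Dynamic Panel Logit Models with Fixed Effects," arXiv:2104.04590, first version 2021.

Honoré, B. E., L. Hu, E. Kyriazidou, and M. Weidner (2023): "Simultaneity in Binary Outcome Models with an Application to Employment for Couples," arXiv:2207.07343, version of March 2023.

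Honoré, B. E., and E. Kyriazidou (2000): "Panel Data Discrete Choice Models with Lagged Dependent Variables," *Econometrica*, 68, 839–874.

Honoré, B. E., and E. Kyriazidou (2019): "Panel Vector Autoregressions with Binary Data," in *Panel Data Econometrics: Theory*, Academic Press, 197–223.

Honoré, B. E., and M. Weidner (2025): "Moment Conditions for Dynamic Panel Logit Models with Fixed Effects," *Review of Economic Studies*, 92, 3112–3137.

Kitazawa, Y. (2022): "Transformations and Moment Conditions for Dynamic Fixed Effects Logit Models," *Journal of Econometrics*, 229, 350–362.

Rasch, G. (1960): *Probabilistic Models for Some Intelligence and Attainment Tests*, Copenhagen: Danmarks Pædagogiske Institut.

Schmidt, P., and R. P. Strauss (1975): "Estimation of Models with Jointly Dependent Qualitative Variables: A Simultaneous Logit Approach," *Econometrica*, 43, 745–755.

## Appendix: The Moment Condition

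This Appendix lists the terms of (7). Let $(s_1,s_2,s_3)=(10,01,11)$, and define $a_t$ and $b_t$ by $(\log a_t,\log b_t)'=\Gamma s_t+\xi_{t+1}$. Row $t$ of $G$ is $(a_t,b_t,a_tb_t)$. Put

$$
q_1=b_2b_3(a_3-a_2),\qquad q_2=b_1b_3(a_1-a_3),\qquad q_3=b_1b_2(a_2-a_1).
$$

The moment condition of Theorem 1 is

$$
E\Big[\sum_B\big(c_BH_{B,11}-e^\rho\,\tilde c_BH_{B,01}\big)\,\Big|\,y_0,x\Big]=0,
$$

with the following entries.

| $B$ | $c_B$ | $\tilde c_B$ | $\omega(y)\,H_{B,m}(y)$ |
|---|---|---|---|
| $\emptyset$ | $1$ | $0$ | $1\{y_1=m\}\,W^2_{y_1y_2}W^3_{y_2y_3}W^4_{y_3y_4}$ |
| $\{1\}$ | $-a_1$ | $1$ | $1\{y_1=10,\,y_2=m\}\,W^3_{y_2y_3}W^4_{y_3y_4}$ |
| $\{2\}$ | $-b_2$ | $0$ | $1\{y_1=m,\,y_2=01\}\,W^2_{y_1y_3}W^4_{y_3y_4}$ |
| $\{3\}$ | $-a_3b_3$ | $0$ | $1\{y_1=m,\,y_3=11\}\,W^2_{y_1y_2}W^3_{y_2y_4}$ |
| $\{1,2\}$ | $a_1b_2-a_2b_1$ | $b_1-b_2$ | $1\{y_1=10,\,y_2=01,\,y_3=m\}\,W^4_{y_3y_4}$ |
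| $\{1,3\}$ | $a_1a_3(b_3-b_1)$ | $a_1b_1-a_3b_3$ | $1\{y_1=10,\,y_2=m,\,y_3=11\}\,W^3_{y_2y_4}$ |
| $\{2,3\}$ | $q_1$ | $0$ | $1\{y_1=m,\,y_2=01,\,y_3=11\}\,W^2_{y_1y_4}$ |
| $\{1,2,3\}$ | $-(a_1q_1+a_2q_2+a_3q_3)$ | $q_1+q_2+q_3$ | $1\{y_1=10,\,y_2=01,\,y_3=11,\,y_4=m\}$ |
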